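# Decay of sensitivity for randomly perturbed discrete time processes with Lipschitz transition costs

Claude

*Autonomous unpublished manuscript*

We ask how strongly the minimum cost of a discrete time control problem couples data that are $m$ stages apart. The states are assumed bounded, and the least cost of steering between any two of them in a fixed number of steps is assumed finite and uniformly Lipschitz. No convexity, differentiability or second order condition is imposed. We add to the cost a small random term whose law does not depend on the problem.

Among terms whose gradients are small in the norm of absolutely convergent Fourier series, and for nondecreasing $\kappa$, there is one that makes the expected coupling $O(\exp(-\kappa(m)))$ uniformly over such problems if and only if $\sum(\kappa(m)/m)^2<\infty$. Terms small in a Hölder norm can give a uniform exponential rate, while terms small in the Lipschitz norm cannot. Terms small in higher norms can give a power law, and nothing faster.

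## 1. Introduction

We consider the following problem, labelled $P_\phi$.

$$\text{Minimize}\quad \sum_{i=0}^{NT-1} l_i(x_i,u_i)+h(x_0,x_{NT})+\sum_{t=1}^{N-1}\phi_t(x_{tT})$$

subject to

$$x_{i+1}=f_i(x_i,u_i),\qquad u_i\in U_i,\qquad x_i\in S_i\subset R^n,\qquad (x_0,x_{NT})\in A .$$

The integer $T$ is fixed and $N$ is large. The functions $\phi_t$ form the **perturbation**, and $P_0$ is the nominal problem.

Vinter [11] related the sensitivity of the minimum cost in such problems to the multipliers of the maximum principle, for data merely Lipschitz in the state. In particular, he showed that absence of abnormal multipliers makes the value function Lipschitz. His formulae involve the optimal processes over the whole horizon. To use them in a long problem, one would like to know that the effect of a change at one time can be computed from data near that time. The same property justifies receding horizon control.

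It can fail completely. If moving from $x$ to $y$ costs $|x-y|$, the endpoints remain as strongly coupled after $m$ steps as after one.

Existing results exclude such behaviour by further hypotheses. Na and Anitescu [9] and Shin, Anitescu and Zavala [10] prove local exponential decay of sensitivity for twice differentiable data, under second order sufficient conditions and regularity of the constraints. Exponential turnpike theorems rest on strict dissipativity [4]. Zaslavski [12] obtains turnpike properties for generic continuous costs, in the sense of category and without an explicit rate.

Closest to our work is the theory of randomly forced Hamilton–Jacobi equations, due to E, Khanin, Mazel and Sinai [5], Khanin and Zhang [8], and Iturriaga, Khanin and Zhang [6]. There the cost is kinetic energy plus a smooth random potential, and exponential decay comes from hyperbolicity of the Euler–Lagrange flow. Lipschitz data provide no such flow, and we know of no earlier rate for them.

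We take the Lipschitz property of the value function as our hypothesis. More precisely, the least cost of steering between sampled states in $T$ steps is assumed finite and Lipschitz, uniformly in time. We then ask what a small random perturbation, chosen without knowledge of the problem, can guarantee. With size measured by a Fourier norm of order $s$, defined in Section 2, the answer is as follows.

| Order of the norm | Guaranteed decay of the expected coupling |
|---|---|
| $0<s<1$ | exponential |
| $s=1$ | $\exp(-\kappa(m))$, for nondecreasing $\kappa$, exactly when $\sum(\kappa(m)/m)^2<\infty$ |
| $s>1$ | a power of $1/m$, and no faster than a power |

The middle line is the main result. There the perturbed problem keeps uniformly Lipschitz data, and the exponential law of the smooth theory is replaced by a threshold just below $\exp(-\sqrt m)$.

Three ideas are borrowed. Comparing the cost of changing a boundary condition with random fluctuations in the interior is the Imry–Ma argument, made rigorous by Aizenman and Wehr [2]. Lemma 6.1 is a contact set estimate in the manner of Jensen's lemma [3, Lemma A.3], and random coefficients are also used to obtain quadratic growth in [8]. The passage from one block of stages to many is modelled on finite volume criteria for Anderson localization [1].

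We end with a comment on scope. The hypothesis includes controllability in $T$ steps, which is a real restriction. The conclusions concern $P_\phi$, not $P_0$. The lower bounds concern rates uniform over the class: the examples vary with time, and depend on $m$ and on the law of $\phi$.

## 2. Value functions and perturbations

We write $|x|$ for the maximum norm on $R^n$, and $\|\cdot\|$ for the Euclidean norm on $R^2$. The oscillation of a function, osc, is its supremum minus its infimum.

A **chain of rank $K$** consists of nonempty compact sets $X_t\subset[0,1]^n$ and functions $L_t:X_t\times X_{t+1}\to R$, $t\geq0$, such that

$$|L_t(x,y)-L_t(x',y')|\le K(|x-x'|+|y-y'|).$$

A perturbation is a random sequence of continuous functions $\phi_t$ on $[0,1]^n$. A **path** on $[r,t]$ is a sequence $z_i\in X_i$, $r\le i\le t$. Its cost is

$$\sum_{r\le i<t}L_i(z_i,z_{i+1})+\sum_{r<i<t}\phi_i(z_i).$$

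Let $W_{r,t}(x,y)$ be the least cost of a path from $x$ to $y$. A path is **optimal** if it has least cost for its own endpoints. The **coupling** between $r$ and $t$ is

$$\Delta_{r,t}:=\max_{x,x',y,y'}\,[W_{r,t}(x,y)+W_{r,t}(x',y')-W_{r,t}(x,y')-W_{r,t}(x',y)].$$

We shall use four elementary properties.

(i) $W_{r,t}$ is Lipschitz of rank $K$ in each variable. Hence $0\le\Delta_{r,t}\le2K$.

(ii) (Exchange.) If two paths $z,z'$ exchange their parts after stage $i$, the sum of their costs rises by at most $2K|z_i-z_i'|$.

(iii) (Splicing.) Let $\gamma$ be a path, and let $w$ be optimal on a subinterval $[i,j]$. The path equal to $w$ strictly between $i$ and $j$, and to $\gamma$ elsewhere, costs at most $2K(|w_i-\gamma_i|+|w_j-\gamma_j|)$ more than $\gamma$. This follows by moving the endpoints of $w$ and applying (i).

(iv) The functions $W_{r,t}(x,\cdot)-W_{r,t}(x',\cdot)$ and $W_{r,t}(\cdot,y)-W_{r,t}(\cdot,y')$ have oscillation at most $\Delta_{r,t}$. A common bound on the oscillation of a family of functions passes to their infimum, when this is finite.

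Let $\Xi$ contain one of each pair $\pm\xi$ of nonzero integer vectors, including the positive multiples of the coordinate vectors $\xi_1,\dots,\xi_n$. Put $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. For

$$\phi(x)=\sum_{\xi\in\Xi}b_\xi\cdot\mathbf e(\xi\cdot x)\qquad\text{we set}\qquad\|\phi\|_s:=\sum_{\xi\in\Xi}|\xi|_1^s\,\|b_\xi\| ,$$

where $|\xi|_1$ is the sum of the absolute values of the coordinates. This norm dominates a multiple of the $C^s$ norm, and $\|\phi\|_1$ bounds the Lipschitz rank.

A perturbation is **standard** if

$$\phi_t(x)=\sum_{\xi\in\Xi}c_{t,\xi}\,\zeta_{t,\xi}\cdot\mathbf e(\xi\cdot x). \tag{2.1}$$

Here the amplitudes $c_{t,\xi}\ge0$ are deterministic and summable in $\xi$, and $c_{t,\xi_l}=a>0$ for all $t$ and $l$. The coefficients $\zeta_{t,\xi}\in R^2$ are independent, with density

$$\varrho(\zeta)=\tfrac6\pi(1-\|\zeta\|)_+^2 .$$

Note that $E(1-\|\zeta\|)^{-2}=6$.

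## 3. A general optimization problem

For a given perturbation, define

$$\mathcal E_K(m):=\sup E\,\Delta_{t,t+m},$$

the supremum being over all $t\ge0$ and all chains of rank $K$. Let $0<\sigma\le1$. Below, $C$ and $c$ are positive constants independent of $m$, of $t$ and of the chain.

THEOREM 3.1. *Let $\kappa(m)$ be positive and nondecreasing.*

(a) *If*

$$\sum_{m\geq1}\Big(\frac{\kappa(m)}m\Big)^2<\infty, \tag{3.1}$$

*there is a standard perturbation with $\|\phi_t\|_1\le\sigma$ for all $t$ such that, for every $K$,*

$$\mathcal E_K(m)\le C\exp(-\kappa(m)).$$

(b) *If the series diverges, then every perturbation with $\|\phi_t\|_1\le1$ for all $t$, whatever its joint law, satisfies*

$$\sup_m\ \mathcal E_{30}(m)\exp\kappa(m)=\infty .$$

Thus $\kappa(m)=\sqrt m/\log(m+8)$ can be achieved, while $\kappa(m)=c\sqrt m$ cannot.

THEOREM 3.2. *The following hold for $m\geq2$, with norm bounds imposed at all stages.*

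(a) *For $0<s<1$ there is a standard perturbation with $\|\phi_t\|_s\le\sigma$ such that $\mathcal E_K(m)\le C\exp(-cm)$ for every $K$.*

(b) *Every perturbation whose terms are Lipschitz of rank $1$ satisfies $\mathcal E_{30}(m)\ge\exp(-Cm^{3/5})$.*

(c) *For $s>1$ and an integer $\nu>s+n$, there is a standard perturbation with $\|\phi_t\|_s\le\sigma$ such that, for every $K$,*

$$\mathcal E_K(m)\le C\Big(\frac{\log m}{m}\Big)^{1/(2\nu)} .$$

*Every perturbation with $\|\phi_t\|_s\le1$ satisfies $\mathcal E_{30}(m)\ge c\,m^{-1/(2\min(s,2)-2)}$.*

(d) *For $1<s\le2$, the lower bound in (c) persists if we require only $\|\phi_t\|_1\le\sigma$ and $E\|\phi_t\|_s^2\le\sigma^2$. In this larger class, with dependence between stages allowed, it is attained up to a power of $\log m$.*

Two gaps remain. The exponents in (c) do not match. Also, if arbitrary Lipschitz perturbations are allowed, we locate the best power of $m$ in the exponential only between $1/2$ and $3/5$.

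Both theorems are proved in Section 6.

## 4. Optimal processes over long horizons

We return to $P_\phi$. Put $X_t=S_{tT}$. Let $L_t(x,y)$ be the least running cost of steering from $x$ at time $tT$ to $y$ at time $(t+1)T$, subject to the control constraints and the intermediate state constraints. We assume:

H1: the sets $X_t$ are nonempty compact subsets of $[0,1]^n$;

H2: $L_t$ is finite and attained on $X_t\times X_{t+1}$;

H3: $L_t$ is Lipschitz of rank $K$ in each variable, with $K$ independent of $t$.

The sampled problem is then a chain. A sufficient condition for H3 comes from [11, Corollary 3.3(i)]. Under hypotheses S1–S4 of that paper, a finite value function is Lipschitz near the nominal right hand side if the only abnormal multiplier at the solutions is zero. For time invariant data, H3 therefore follows by compactness when all the steering problems satisfy those conditions.

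Let $D_t(m)$ be the diameter of the set of positions at stage $t$ of all optimal paths on $[t-m,t+m]$. It bounds the change in the optimal state $x_{tT}$ caused by any change of data outside that interval. The change of data may be large, and may depend on $\phi$.

THEOREM 4.1. *Assume H1–H3, and let $\phi$ be standard.*

(a) *For $m\le t\le N-m$ we have $E\,D_t(m)\le C\,\mathcal E_K(m)^{1/2}$, where $C$ depends only on $n$ and $a$.*

(b) *Let the initial state be fixed, the final state free and $h$ continuous. At each stage $t<N-m-1$, take the first step of an optimal path on $[t,t+m+1]$ from the current state to any endpoint. Solve the last stages exactly. The expected cost of the resulting process exceeds the expected minimum cost of $P_\phi$ by at most $N\mathcal E_K(m)$.*

Proof. (a) Fix endpoints on $[t-m,t+m]$, and let $\gamma$ be the lexicographically first optimal path between them. Put $\varepsilon=\Delta_{t-m,t}+\Delta_{t,t+m}$, which does not depend on $\phi_t$. If $z$ is any optimal path, (iv) shows that some path through $z_t$, with the endpoints of $\gamma$, costs at most $\varepsilon$ more than $\gamma$.

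Hold the other stages fixed. Apply Lemma 6.1 below with $G=1$ and shifts of size $\tau>3\varepsilon/(a\lambda^2)$ at $(t,\xi_1),\dots,(t,\xi_n)$. Since $1-\cos d\ge d^2/3$ on $[0,1]$, the conditional probability that $|z_t-\gamma_t|>\lambda$ for some $z$ is at most $C\varepsilon/\lambda^2$. Integration in $\lambda$ gives $E\,D_t(m)\le C\,E\sqrt\varepsilon$, and (a) follows.

(b) By (iv), the true cost-to-go at stage $t+1$ differs from the one used by a function of oscillation at most $\Delta_{t+1,t+m+1}$. Each step is therefore within this amount of attaining the minimum in Bellman's equation. These errors sum to the excess cost. ■

By Theorem 3.1(a), for any $\epsilon>0$, a perturbation of arbitrarily small Lipschitz rank and a look-ahead of $(\log N)^{2+\epsilon}$ stages keep the expected excess in (b) bounded as $N\to\infty$.

## 5. Sensitivity of the minimum cost

Let the steering problem between stages $t$ and $t+1$ depend in any way on a parameter $\alpha$, with $X_t$ and $X_{t+1}$ fixed. Shifts of the dynamics and of the intermediate state constraints, as in [11], are examples. Let $V(\alpha)$ be the infimum cost of the whole perturbed problem. Let $V_m(\alpha)$ be that of its truncation to $[t-m,t+1+m]\subset[0,N]$, with arbitrary fixed endpoints.

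THEOREM 5.1. *Assume H1–H3 for $\alpha=0$. Whenever $V(0)$ and $V(\alpha)$ are finite,*

$$\big|[V(\alpha)-V(0)]-[V_m(\alpha)-V_m(0)]\big|\le\Delta_{t-m,t}+\Delta_{t+1,t+1+m}.$$

*The right side is independent of $\alpha$ and $N$, and has expectation at most $2\mathcal E_K(m)$.*

Proof. Write $V(\alpha)=\inf_{x,y}[L_t^\alpha(x,y)+\Psi(x,y)]$, where $\Psi$ is the infimum cost of the rest of the process. Write $V_m$ in the same way with $\Psi_m$. By (iv), the oscillation of $\Psi-\Psi_m$ is at most the right side above. For each $\alpha$, the number $V(\alpha)-V_m(\alpha)$ lies between the infimum and the supremum of $\Psi-\Psi_m$. ■

## 6. Proof of Theorems 3.1 and 3.2

We relabel the interval under study as $[0,m]$. Paths range over a compact set on which the cost is continuous, so the selections and events used below are measurable.

### 6.1. Shifts that preserve an optimal path

Let $\phi$ be standard. Fix two endpoints, and let $\gamma$ be the lexicographically first optimal path between them. A **rival** is any path with these endpoints, and its **excess** is its cost minus that of $\gamma$. For any path $w$ put $d_t=|w_t-\gamma_t|$. We allow finitely many coefficients to leave the unit disc when defining these objects.

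Let $0<t<m$ and $c_{t,\xi}>0$. The **shift** of size $\tau\geq0$ at $(t,\xi)$ replaces $\zeta_{t,\xi}$ by $\zeta_{t,\xi}-\tau\mathbf e(\xi\cdot\gamma_t)$. Up to a constant, it adds

$$\tau c_{t,\xi}\,\big(1-\cos\xi\cdot(w_t-\gamma_t)\big) \tag{6.1}$$

to the cost of $w$. The set of optimal rivals can only shrink, and it still contains $\gamma$. So shifts preserve $\gamma$ and decrease no excess.

LEMMA 6.1. *Let $S$ be a composition of shifts of fixed sizes $\tau_1,\dots,\tau_r$ in distinct coefficients $\zeta_1,\dots,\zeta_r$. Let $F$ be an event that never occurs after $S$ is applied. Let $G\ge0$ be bounded, with $G\circ S\ge G$. Then*

$$E[G1_F]\le E[GY], \tag{6.2}$$

*where $Y=1-\prod_i\big(1-2\tau_i/(1-\|\zeta_i\|)\big)_+$. This also holds with the other coefficients fixed.*

Proof. Consider one shift, and two values $\zeta,\zeta'$ of its coefficient, all others being equal. Let $\mathbf e,\mathbf e'$ be the corresponding values of $\mathbf e(\xi\cdot\gamma_t)$. Adding the two optimality inequalities gives $(\zeta-\zeta')\cdot(\mathbf e-\mathbf e')\le0$. Hence

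$$\|(\zeta-\tau\mathbf e)-(\zeta'-\tau\mathbf e')\|\ge\|\zeta-\zeta'\|.$$

The shift thus has a 1-Lipschitz inverse on its range, so taking preimages does not increase Lebesgue measure. By Fubini's theorem and composition, $\int H\circ S\le\int H$ for every Borel $H\ge0$ on $R^{2r}$.

Take $H=G1_{F^c}\prod_i\varrho(\zeta_i)$. For $\|\zeta\|<1$ we have

$$\varrho(\zeta+v)\ge\varrho(\zeta)\big(1-2\|v\|/(1-\|\zeta\|)\big)_+ .$$

It follows that $E[G(1-Y)]\le E[G1_{F^c}]$, which is (6.2). ■

Let $B$ be a set of stages. A bounded $G\ge0$ is **$B$-increasing** if no shift at a stage of $B$ decreases it. An event $F$ has **price $p$ on $B$** if there is a bounded $Y\ge0$, depending only on the coefficients of stages in $B$, such that $EY\le p$ and (6.2) holds for all $B$-increasing $G$. Every event has price 1, and prices add over unions.

We call the scale $j\ge1$ **active** at stage $t$ if

$$c_{t,\,2^i\xi_l}\ge a\,2^{-(i+j)/2}\qquad\text{for }0\le i\le j,\ 1\le l\le n .$$

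LEMMA 6.2. *Let $j$ be active at each stage of a set $I$ of $\ell$ interior stages, and let $\varepsilon>0$. Let $F(I,j,\varepsilon)$ be the event that some rival has excess at most $\varepsilon$ and $d_t>2^{-j}$ for all $t\in I$. Then (6.2) holds for this event and all $I$-increasing $G$, with*

$$Y=1-\prod_{t\in I}(1-\tau\lambda_t/\ell)_+,\qquad \tau=3\varepsilon2^j/a .$$

*Here $\lambda_t\geq0$ depends only on $j$ and the coefficients of stage $t$, and $E\lambda_t^2\le\Lambda^2$ with $\Lambda=17n$. In particular*

$$Y\le\frac\tau\ell\sum_{t\in I}\lambda_t,\qquad EY\le1-(1-\tau\Lambda/\ell)_+^\ell . \tag{6.3}$$

Proof. For $t\in I$, $i\le j$ and all $l$, shift at $(t,2^i\xi_l)$ by $2^{(i-j)/2}\tau/\ell$. If $2^{-j}<d_t\le1$, there are $l$ and $i\le j$ with $1\le2^i|w_t^l-\gamma_t^l|\le2$. By (6.1), a rival with $d_t>2^{-j}$ on $I$ now has excess at least $(1-\cos1)a\tau2^{-j}>\varepsilon$. So the event cannot occur after the shifts.

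Lemma 6.1 gives the assertion with

$$\lambda_t=2\sum_{i\le j}\sum_l\frac{2^{(i-j)/2}}{1-\|\zeta_{t,2^i\xi_l}\|}.$$

Minkowski's inequality gives the moment bound, and independence gives the second part of (6.3). ■

### 6.2. Upper bounds from active scales

Suppose that each scale $j\le k$ is active at least once in any $q$ consecutive stages. A **block** is an interval of $Hq$ interior stages, where the integer $H$ is to be chosen.

For a block $B$ and $1\le j,j'\le k$, let $F_B(j,j')$ be the event that some rival

- has excess at most $8K2^{-j'}$,
- is optimal on $B$, and
- has $d_t>2^{-j}$ throughout $B$.

LEMMA 6.3. *The event $F_B(j,j')$ has price $C_12^{j-j'}$ on $B$, where $C_1=24K\Lambda/a$. Given $\delta>0$ and an integer $h_0$, we can choose $H$, depending only on $\delta,h_0,n$ and $K/a$, so that it also has price $\delta$ whenever $j-j'\le h_0$.*

Proof. The first assertion is Lemma 6.2 with $\ell=1$.

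For the second, let $b,J,\ell$ be positive integers to be chosen. Put $j''=j'-b$ and $H=3J\ell$. Divide $B$ into $J$ equal windows, and each window into three equal parts. In the middle part of window $u$, choose a set $I_u^0$ of $\ell$ stages at which $j$ is active.

If $j''\ge1$, choose sets $I_u^-$ and $I_u^+$ of $\ell$ stages in the outer parts at which $j''$ is active, and put

$$P_u^\pm=F(I_u^\pm,j'',8K2^{-j'}).$$

If $j''\le0$, let $P_u^\pm$ be empty.

Let $Q_u$ be the event that $F(I_u^0,j,4K2^{-j''})$ occurs with a rival equal to $\gamma$ outside window $u$. Shifts outside this window leave $Q_u$ unchanged. No shift decreases the indicator of its complement.

We claim that, for each $u$,

$$F_B(j,j')\subset P_u^-\cup P_u^+\cup Q_u .$$

Indeed, let $w$ realize $F_B(j,j')$, and suppose that neither of $P_u^\pm$ occurs. Then each outer part contains a stage with $d_t\le2^{-j''}$. Splicing $w$ into $\gamma$ between these stages realizes $Q_u$, by (iii).

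Let $N_u$ be the event that $u$ is the first index for which $Q_u$ fails. Then

$$1_{F_B(j,j')}\le\prod_u1_{Q_u}+\sum_u1_{N_u}(1_{P_u^-}+1_{P_u^+}).$$

Let $Y_u^0$ and $Y_u^\pm$ be given by Lemma 6.2, with $Y_u^\pm=0$ if $j''\le0$. Let $G$ be $B$-increasing.

In the expectation of $G\prod_u1_{Q_u}$ we may replace the indicators by the $Y_u^0$ one at a time. This is because the factors belonging to other windows are unchanged by shifts in window $u$. Also, shifts in window $u$ do not decrease $G1_{N_u}$, so Lemma 6.2 applies to each term of the sum. The events $N_u$ are disjoint. Therefore (6.2) holds with

$$Y=\prod_uY_u^0+\max_uY_u^-+\max_uY_u^+ .$$

The value of $\tau$ for $Y_u^\pm$ is $\tau_1=24K2^{-b}/a$. For $Y_u^0$ it is at most $\tau_2=12K2^{h_0+b}/a$. Take $\ell\ge\max(J,2\tau_2\Lambda)$.

An average of $\ell$ of the $\lambda_t$ has mean at most $\Lambda$ and variance at most $\Lambda^2/\ell$. The largest of $J$ such averages therefore has mean at most $2\Lambda$. By (6.3),

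$$EY\le\big(1-\exp(-2\tau_2\Lambda)\big)^J+4\tau_1\Lambda .$$

Choose $b$ to make the second term at most $\delta/2$, then $J$ to do the same for the first, and finally $\ell$. ■

PROPOSITION 6.4. *There is $C_0\geq1$, depending only on $n$ and $K/a$, with the following property. If each scale $j\le k$ is active at least once in any $q$ consecutive stages, and $m\ge C_0kq$, then $E\Delta_{0,m}\le16K2^{-k}$.*

Proof. For integers $h$, put

$$p(h)=\begin{cases}2\min(\delta,C_12^h),&h\le h_0,\\ 2,&h>h_0.\end{cases}$$

By taking $h_0$ large and then $\delta$ small, we arrange that

$$\sum_h p(h)^{1/2}\,2^{-h/4}\le\tfrac12 . \tag{6.4}$$

Fix $H$ by Lemma 6.3.

Let $M=3k+1$, and take $2M$ consecutive blocks $B_{-M},\dots,B_{-1},B_1,\dots,B_M$. We first show that

$$P\{\text{some optimal path on }[0,m]\text{ has }d_t>2^{-k}\text{ on all these blocks}\}\le2^{-k}. \tag{6.5}$$

The endpoints of the path in (6.5) are arbitrary.

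Let $z$ be such a path. Define $j_1,\dots,j_M\in\{1,\dots,k\}$ by

$$2^{-j_i}<\max\Big(\min_{B_{-i}}d_t,\ \min_{B_i}d_t\Big)\le2^{1-j_i}.$$

For $i<M$, splice $z$ into $\gamma$ between stages where $d_t$ is least in $B_{-i-1}$ and in $B_{i+1}$. By (iii) the excess is at most $8K2^{-j_{i+1}}$. Hence the following event $E_i$ occurs: one of $F_{B_{\pm i}}(j_i,j_{i+1})$ is realized by a rival equal to $\gamma$ outside $B_{-i-1}\cup\dots\cup B_{i+1}$.

Now fix the sequence $(j_i)$, and put $h_i=j_i-j_{i+1}$. The event $E_i$ has price $p(h_i)$ on $B_{-i}\cup B_i$. It is unchanged by shifts in $B_{\pm i'}$ for $i'\ge i+2$.

Among indices of one parity, we may therefore replace the indicators of the $E_i$ by their functions $Y$, starting from the largest index. These functions are independent. Taking the geometric mean of the bounds for the two parities, we get

$$P\Big(\bigcap_{i<M}E_i\Big)\le\prod_{i<M}p(h_i)^{1/2}\le2^{k/4}\prod_{i<M}p(h_i)^{1/2}2^{-h_i/4},$$

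because $\sum h_i\le k$. Sum over $j_1$ and the $h_i$. By (6.4) the total is at most $k2^{k/4}2^{-3k}\le2^{-k}$. This proves (6.5).

With $C_0=17H$, the interior of $[0,m]$ contains two disjoint strings of $2M$ blocks. Put $\varepsilon=2^{-k}$. Outside an event of probability $2\varepsilon$, every optimal path comes within $\varepsilon$ of $\gamma$ in each string. Suppose this is so, write $W=W_{0,m}$, and put

$$\Gamma(x,y)=W(x,y)-W(x,\gamma_m)-W(\gamma_0,y)+W(\gamma_0,\gamma_m).$$

Exchanging an optimal path from $x$ to $y$ with $\gamma$ gives $\Gamma\ge-2K\varepsilon$.

For the other direction, exchange an optimal path from $x$ to $\gamma_m$ with $\gamma$ in the first string. This yields a path from $x$ that then follows $\gamma$, and costs at most $W(x,\gamma_m)+2K\varepsilon$. Exchange it in the second string with an optimal path from $\gamma_0$ to $y$. We obtain $\Gamma\le4K\varepsilon$.

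Hence $\Delta_{0,m}\le12K\varepsilon$. On the exceptional event we use $\Delta_{0,m}\le2K$. ■

**Proof of Theorem 3.2(a).** Give the frequencies $2^i\xi_l$ amplitude $a2^{-i}$, and all others amplitude zero. Then $\|\phi_t\|_s\le\sigma$ for small $a$. Every scale is active at every stage. Apply Proposition 6.4 with $q=1$ and $k=\lfloor m/C_0\rfloor$. Bounded values of $m$ are covered by (i), here and below. ■

**Proof of Theorem 3.1(a).** By (3.1) there are nondecreasing positive integers $k(m)$ with $k(m)/\kappa(m)\to\infty$ and $Z:=\sum k(m)^2/m^2<\infty$. Put

$$w_j=\sum_{m:\,k(m)\ge j}\frac{k(m)}{m^2}.$$

The $w_j$ are positive and nonincreasing, their sum is $Z$, and $w_{k(m)}\ge k(m)/m$.

Let $q_j$ be the least power of 2 not less than $Z/w_j$. Each $q_j$ divides the next, and $\sum1/q_j\le1$. We can therefore choose, successively, pairwise disjoint residue classes modulo $q_1,q_2,\dots$.

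At every stage, give $\xi_1,\dots,\xi_n$ amplitude $a$. At a stage in the $j$th class, also give $2^i\xi_l$ amplitude $a2^{-(i+j)/2}$ for $1\le i\le j$. All other amplitudes are zero. Scale $j$ is then active on its class. Since $\|\phi_t\|_1\le5na$, we take $a=\sigma/(5n)$.

Let $k=\lfloor k(m)/(2C_0Z)\rfloor$. Then $q_k\le q_{k(m)}\le2Zm/k(m)$, so $C_0kq_k\le m$. Proposition 6.4 gives $\mathcal E_K(m)\le16K2^{-k}$. Since $k/\kappa(m)\to\infty$, the assertion follows. ■

**Proof of the upper bound in Theorem 3.2(d).** Use the same construction, with $q_j$ the least power of 2 not less than $2j^22^{(2s-2)j}$. Translate all the classes by one independent, uniformly distributed 2-adic integer.

A given stage now lies in the $j$th class with probability $1/q_j$, and in that case $\|\phi_t\|_s\le Ca2^{(s-1)j}$. Hence $E\|\phi_t\|_s^2\le Ca^2$, and both size conditions hold for small $a$. Apply Proposition 6.4 conditionally on the translation, with the largest $k$ such that $C_0kq_k\le m$. This gives $\mathcal E_K(m)\le C(m/\log^3m)^{-1/(2s-2)}$. ■

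### 6.3. The upper bound for smooth perturbations

Take $c_{t,\xi}=a|\xi|_1^{-\nu}$ for all $\xi$. Since $\nu>s+n$, we have $\|\phi_t\|_s\le\sigma$ for small $a$.

Fix $x,x'\in X_0$. Put $R_t=W_{0,t}(x,\cdot)$, $R_t'=W_{0,t}(x',\cdot)$ and $\psi_t=R_t-R_t'$. These functions depend only on the stages before $t$, and $\psi_t$ has Lipschitz rank $2K$. Both $R$ and $R'$ satisfy

$$R_{t+1}(y)=\min_z\,[R_t(z)+\phi_t(z)+L_t(z,y)].$$

Using a minimizer for one as a trial point for the other, we find that $\psi$ is nondecreasing in time along optimal paths from $x$, and nonincreasing along those from $x'$. In particular the intervals $[\min\psi_t,\max\psi_t]$ are nested.

LEMMA 6.5. *Let $0<\delta\le K$. There is an integer $\ell\le C\delta^{-2\nu}$ with the following property. Conditionally on the stages before $r\geq1$, if $\operatorname{osc}\psi_r\ge\delta$, then $\operatorname{osc}\psi_{r+\ell}\le\frac23\operatorname{osc}\psi_r$ with probability at least $1/3$.*

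Proof. Let $b_1<b_2$ divide $[\min\psi_r,\max\psi_r]$ into thirds. Let $F$ be the event that $\min\psi_{r+\ell}<b_1$ and $\max\psi_{r+\ell}>b_2$. It suffices to show that $P(F)\le2/3$.

Put $\rho=\delta/(6K)$. For $D\subset[0,1]^n$, take the union of the cubes of a grid of mesh $\rho/8$ whose distance from $D$ is at most $\rho/4$. Mollify its indicator at radius $\rho/8$, and extend $2\pi$-periodically. The result $g_D$ takes values in $[0,1]$. It equals 1 on $D$, and vanishes at points of $[0,1]^n$ at distance at least $\rho$ from $D$. Its derivatives of order $\nu$ are bounded by $C\rho^{-\nu}$. Only finitely many functions $g_D$ arise.

Define a second perturbation recursively, for $r\le t<r+\ell$, by

$$\tilde\phi_t=\phi_t+\frac{5K}{\ell}\,g_t,\qquad g_t=g_{\{\tilde\psi_t\ge b_2\}} .$$

Tildes denote objects computed from $\tilde\phi$. Note that $g_t=0$ where $\tilde\psi_t\le b_1$, and that $\tilde R\ge R$ and $\tilde R'\ge R'$. We claim that $F$ and $\tilde F$ are disjoint.

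If $F$ occurs, some optimal path $z$ from $x$ has $\psi_t(z_t)<b_1$ on $[r,r+\ell]$. Suppose that $\tilde R_t(z_t)=R_t(z_t)$, as is true for $t=r$. Then $\tilde\psi_t(z_t)\le\psi_t(z_t)$, so $g_t(z_t)=0$, and the equality passes to $t+1$. Thus $\tilde R_{r+\ell}-R_{r+\ell}$ vanishes somewhere, and is at most $2K$ everywhere. By nesting, $\psi_{r+\ell}-\tilde\psi_{r+\ell}\le\operatorname{osc}\psi_r\le2K$. Hence

$$\tilde R'_{r+\ell}-R'_{r+\ell}\le4K .$$

If $\tilde F$ occurs, some path from $x'$, optimal for $\tilde\phi$, has $\tilde\psi_t>b_2$ on $[r,r+\ell]$. It pays the extra $5K/\ell$ at each of the $\ell$ stages. So $\tilde R'_{r+\ell}-R'_{r+\ell}\ge5K$ at its endpoint. This proves the claim.

It remains to compare the laws of $\phi$ and $\tilde\phi$. Additive constants do not affect $\psi$, so we compare the coefficients. Recall that the affinity $\mathcal A=\int\sqrt{dP\,d\tilde P}$ is multiplicative over product measures [7], and that total variation distance is at most $\sqrt{2(1-\mathcal A)}$.

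Since $\sqrt\varrho$ has a square integrable gradient, $\varrho$ and its translate by $v$ have affinity at least $1-C\|v\|^2$. By Parseval's identity, the two conditional laws of one stage, given any common past, have affinity at least $1-\theta$, where

$$\theta=CK^2a^{-2}\rho^{-2\nu}\ell^{-2}.$$

Integrating out the stages from last to first shows that the joint laws have affinity at least $1-\ell\theta$. For a suitable $\ell\le C\delta^{-2\nu}$, it follows that $|P(F)-P(\tilde F)|\le1/3$. Since $P(F)+P(\tilde F)\le1$, we have $P(F)\le2/3$. ■

**Proof of the upper bound in Theorem 3.2(c).** Let $O_i$ equal $\operatorname{osc}\psi_{1+i\ell}$ if this exceeds $\delta$, and zero otherwise. Lemma 6.5 gives $EO_{i+1}\le\frac89EO_i$. For $m\ge1+i\ell$ we therefore have

$$P\{\operatorname{osc}\psi_m>\delta\}\le(2K/\delta)(8/9)^i .$$

Apply this to all pairs in a $\delta/K$-net of $X_0$ with at most $(2K/\delta)^n$ points. By (i),

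$$E\Delta_{0,m}\le5\delta+2K(2K/\delta)^{2n+1}(8/9)^i .$$

This is at most $6\delta$ once $m\ge C\delta^{-2\nu}\log(2K/\delta)$, which gives the stated rate. ■

### 6.4. Lower bounds

The examples lie on the first coordinate axis, so we take $n=1$. Write

$$\delta_\eta^2\phi(x)=\phi(x+\eta)-2\phi(x)+\phi(x-\eta).$$

The idea is to store one bit in the parity of a grid point. Both parities offer almost the same least cost unless the perturbation has large second differences at the scale of the grid.

LEMMA 6.6. *Let each $\phi_t$ be Lipschitz of rank 1, with any joint law. Let $X=\{x_0,x_0+\eta,\dots,x_0+M\eta\}\subset[0,1]$, with $M\ge4$ even. Let $\beta_t$ be the maximum of $|\delta_\eta^2\phi_t|/\eta$ over the interior points of this grid. Then some chain of rank 30 on $X$ satisfies*

$$E\Delta_{0,m}\ge\eta\exp\Big(-\sum_{t=1}^m\big(12M^{-2}+E\beta_t^2\big)\Big).$$

Proof. Let $x^*$ be the midpoint of $X$, and put $g(x)=4(x-x^*)^2/(M\eta)$. Given signs $\epsilon_t$, assign to $x_0+i\eta$ at stage $t$ the label $\epsilon_t(-1)^i$. Let $L_t(x,y)=g(y)$ if $x$ at stage $t$ and $y$ at stage $t+1$ have the same label. Otherwise let $L_t(x,y)=g(y)+25\eta$. This is a chain of rank 30.

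At the ends of $X$ we have $g=M\eta$, so $g+\phi_t$ attains its minimum over $X$ at an interior point. At one of the two neighbours, its value exceeds the minimum by at most half the second difference.

Let $2\eta b_t$ be the minimum of $g+\phi_t$ over even $i$ minus its minimum over odd $i$. Since $\beta_t\le2$, the preceding remark gives

$$|b_t|\le2/M+\beta_t/4\le1 . \tag{6.6}$$

Now choose the signs independently and uniformly, with $\phi$ fixed. We claim that, with probability at least $4^{-1-\sum b_t^2}$, all partial sums of $\sum_{0<t<m}\epsilon_tb_t$ lie in $[-4,4]$.

To see this, split the indices into at most $1+\sum b_t^2$ consecutive groups, each with $\sum b_t^2\le2$. By Kolmogorov's inequality, the partial sums within a group lie in $[-2,2]$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ the group total also has nonpositive product with the sum of the earlier groups. If this happens in every group, the running sum lies in $[-2,2]$ at the end of each group and in $[-4,4]$ throughout. The claim follows.

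Suppose this event occurs. On any interval of interior stages, the least costs for the two constant labels then differ by at most $16\eta$. Ignore the terminal term $g(y)$, which cancels in $\Delta$, and let $S$ be the least cost with constant label $+$. The least cost with constant label $-$ is at most $S+8\eta$.

A path with $r\ge1$ changes of label has at most $r$ runs of label $-$. It therefore costs at least $S+25\eta r-16\eta r\ge S+9\eta$. Taking endpoints with both labels, we obtain $\Delta_{0,m}\ge10\eta$.

Average over $\phi$, and use Jensen's inequality and (6.6). The stated bound then holds on average over the signs, and hence for some choice of them. ■

**Proof of Theorem 3.1(b).** Take $x_0=0$, $\eta=2^{-j}$ and $M=2^j$, with $j\ge2$. Write $\beta_{t,j}$ for $\beta_t$. If $\phi_t$ has Fourier coefficients $b_\xi$, then

$$\beta_{t,j}\le\sum_\xi|\xi|_1\|b_\xi\|\,\min\Big(2^{-j}|\xi|_1,\ \frac4{2^{-j}|\xi|_1}\Big). \tag{6.7}$$

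Hence $\sum_j\beta_{t,j}\le8$. Since $\beta_{t,j}\le2$, the numbers $v_{t,j}=12\cdot4^{-j}+E\beta_{t,j}^2$ satisfy

$$\sum_{j\ge2}v_{t,j}\le17\qquad\text{for every }t. \tag{6.8}$$

Suppose that $\mathcal E_{30}(m)\le C\exp(-\kappa(m))$ for all $m$. We must prove (3.1), and may assume that $\kappa$ is unbounded. Let $m_j$ be the least $m$ with $\kappa(m)\ge2j$. For all large $j$, Lemma 6.6 shows that the sum of $v_{t,j}$ over any $m_j$ consecutive stages is at least

$$2j-j\log2-\log C\ge j .$$

The lower limit of the time averages of $v_{t,j}$ is therefore at least $j/m_j$. By (6.8) and Fatou's lemma, $\sum_jj/m_j<\infty$.

Finally, $\kappa(m)^2\le16\big(1+\sum_{j:\,m_j\le m}j\big)$, so

$$\sum_m\frac{\kappa(m)^2}{m^2}\le32+32\sum_j\frac j{m_j}<\infty .\qquad ■$$

**Proof of the lower bounds in Theorem 3.2(c) and (d).** We may assume $s\le2$. By (6.7), $\beta_{t,j}\le4\eta^{s-1}\|\phi_t\|_s$. In both cases it follows that $v_{t,j}\le28\eta^{2s-2}$. Apply Lemma 6.6 with the largest $\eta=2^{-j}\le1/4$ such that $m\eta^{2s-2}\le1$. ■

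**Proof of Theorem 3.2(b).** Extend $\phi_t$ continuously by constants outside $[0,1]$. Then $\int|\phi_t'|^2\le1$. The sum

$$\sum_j\frac{(2-2\cos2^{-j}\theta)^2}{(2^{-j}\theta)^2}$$

is bounded uniformly in $\theta\neq0$. Plancherel's theorem therefore gives

$$\sum_j4^j\int|\delta^2_{2^{-j}}\phi_t|^2\,dx\le C .$$

Let $k=\max(8,\lceil m^{3/5}\rceil)$ and $M=2\lceil k^{1/3}\rceil$, so that $M2^{-k}\le1/2$. Bound $\beta_t^2$ by the sum of the squared terms over the grid. Average over $\eta=2^{-j}$ with $k\le j\le2k$, and over $x_0\in[0,1/2]$. For some choice of $j$ and $x_0$ we obtain $\sum_{t\le m}E\beta_t^2\le CmM/k$. Lemma 6.6 now yields

$$\mathcal E_{30}(m)\ge4^{-k}\exp(-Cmk^{-2/3})\ge\exp(-C'm^{3/5}).\qquad ■$$
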